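# When strong gap junctions block propagation: passive criteria for arbitrary networks of bistable cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap junctions let a firing cell excite its neighbors, but they also let resting neighbors drain it. Strengthening them can therefore block propagation, as Munro Krull and Börgers explained for a simplified model of a regular tree. We treat general networks of fully coupled cells with a cubic firing current of threshold $v_T$. We define a safety factor from passive properties alone, and prove that it decides between propagation and block up to a factor of 16, whatever the connectivity. In layered networks with heterogeneous branching and conductances, there is a simpler criterion, accurate up to a factor of 32: at every layer, the fraction of the passive power that reaches the downstream membranes must be at least of order $v_T$. We then classify the infinite networks of bounded degree, with identical cells and junctions, in which strong coupling is harmless. There is a threshold for which any stimulated cell stays excited and fires the whole network, at all strong couplings, if and only if the network is volume doubling in the effective resistance metric. Finally, for layered trees with identical junctions, the power criterion survives a recovery current that begins sufficiently long after each spike. The delay needed depends only on $v_T$.

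## 1. Introduction

In the heart and in parts of the nervous system, action potentials (APs) travel from cell to cell through gap junctions. Weak junctions deliver too little current to trigger the next cell. Strong junctions can fail as well, because they spread the current over too many resting cells. Rohr et al. [20] observed this where a narrow strand of heart cells enters a large sheet: partial uncoupling restored conduction.

Munro Krull and Börgers [18] explained the effect for a cell with a cubic firing current, and for a tree in which each cell has $k$ downstream neighbors. Their analysis holds downstream voltages at rest, or at a fixed fraction of the cell's own voltage. They suggested that in a heterogeneous network the most highly connected point often decides the outcome. They also listed what a fuller theory should include: heterogeneous branching, the influence of cells several steps away, and the duration of the AP.

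Rigorous work on fully coupled cells has mostly concerned special geometries. Weak coupling pins fronts on a chain [13]. On regular trees, fronts also fail at strong coupling [10, 16], and this was recently extended to periodically branching trees [11]. Sharp blocking criteria are known for star-shaped junctions of cables; see [17, 19]. For more complicated tissue, physiologists estimate the match between current source and current sink using the geometric ratio [7], or safety factors computed from simulated APs [21].

We develop a theory of this match that needs no regularity of the network. The cells have the cubic firing current of [18], with threshold $v_T$. Section 2 defines a safety factor by two linear problems, and shows that it decides propagation up to a universal factor. Section 3 shows that in a layered network one may instead use the *efficiency* with which power reaches downstream membranes. Failure at weak coupling and failure at strong coupling are both losses of efficiency. Section 4 gives an exact geometric description of the networks, infinite and of bounded degree with identical cells and junctions, in which every cell can start a wave at all strong couplings when $v_T$ is small. Section 5 adds delayed recovery on layered trees. Our sufficient conditions for propagation are informative mainly for small $v_T$.

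## 2. Propagation through an arbitrary network

### 2.1. Model

We write $a$ for $v_T$ and assume $0<a<1/2$. The firing current is a leak plus a regenerative part:
$$F(v)=v(v-a)(1-v)=-av+N(v),\qquad N(v)=v^2(1+a-v).$$
A *network* is a connected, locally finite graph $X$, finite or infinite, with cell sizes $m_x>0$ and gap junction conductances $g_{xy}=g_{yx}$, positive on edges and zero otherwise. We assume that $m_x^{-1}\sum_y g_{xy}$ is bounded. The voltages obey
$$\frac{dv}{dt}=F(v)+Lv,\qquad (Lv)(x)=\frac1{m_x}\sum_y g_{xy}\,(v(y)-v(x)).\tag{2.1}$$

We use two standard facts about bounded functions. By the *comparison principle*, a subsolution of (2.1) on a set of cells stays below a supersolution if it is below initially and on the boundary of the set. By the *maximum principle*, if $s>0$, $w\ge0$ on a set $A$, and $(s-L)w\ge0$ off $A$, then $w\geq0$. Comparison with spatially constant solutions shows that
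$$\text{a stationary supersolution } u\le 1 \text{ with } \inf u>a \text{ is identically } 1.\tag{2.2}$$

We hold a nonempty proper subset $O$ of the cells, the *source*, at $v=1$, and start the others at rest. The voltages increase to an equilibrium $u$ with values in $[0,1]$. Propagation *succeeds* if $u\equiv1$, and is *blocked* otherwise.

### 2.2. Passive spread and the safety factor

Imagine that a set $A$ has fired, with $O\subset A\ne X$. For a leak conductance $s>0$ and bounded $f$, let $G_Af$ be the bounded solution of $(s-L)w=f$ off $A$ with $w=0$ on $A$. Unless we say otherwise, $s=a$. Define
$$h_A=1-sG_A1,\qquad b_A=G_A(h_A^2).$$
The *passive profile* $h_A$ is the steady voltage when $A$ is held at 1 and the regenerative current is removed. It solves $(s-L)h_A=0$ off $A$, where $0<h_A<1$. Since $N$ is quadratic near rest, $b_A$ measures the voltage that the regenerative current adds in first approximation.

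**Definition 2.1.** The *safety factors* of $A$ and of the network are
$$S(A)=\sup_{x\notin A}\frac{b_A(x)}{h_A(x)(1-h_A(x))},\qquad S=\inf_{O\subset A\ne X}S(A).$$

The next lemma uses a convexity device of Brezis and Cabré [3].

**Lemma 2.2.** *Let $s,\kappa,\beta>0$. Suppose that $0\le U\le\beta$, that $U=\beta$ on $A$, and that $(s-L)U\ge\kappa U^2$ off $A$. Then $S(A)$, computed with leak $s$, is at most $1/(\kappa\beta)$.*

*Proof.* Write $h=h_A$. The maximum principle gives $U\ge\beta h$, so $q=\beta h^2/U$ satisfies $h^2\le q\le h$. Fix $x\notin A$ and put $r=h(x)/U(x)$. Then $q\ge\beta(2rh-r^2U)$ everywhere, with equality at $x$. Hence
$$(s-L)q(x)\le-\beta r^2\,(s-L)U(x)\le-\kappa\beta\, h(x)^2.$$
Since $h-q$ vanishes on $A$, the maximum principle gives $\kappa\beta\,b_A\le h-q\le h(1-h)$. ∎

### 2.3. The safety factor decides propagation up to a constant

**Theorem 2.3.** *In every network, propagation is blocked if $S<\dfrac1{4(1+a)}$, and succeeds if $S>\dfrac4{(1+a)^2}$.*

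*Proof.* Suppose that $S(A)\le1/(4(1+a))$, and let $w=h_A+4(1+a)b_A$. Then $w\le 2h_A-h_A^2$, so $w<1$ off $A$. There we have
$$(a-L)w=4(1+a)h_A^2\ge(1+a)w^2\ge N(w).$$
Thus $w$ is a supersolution off $A$, equal to 1 on $A$. So $u\le w$, and propagation is blocked.

Conversely, suppose that propagation is blocked. Let $\theta=(1+a)/2$ and $A=\{u\ge\theta\}$. By (2.2), $A\ne X$. Off $A$, the function $U=\min(u,\theta)$ satisfies $(a-L)U\ge N(u)\ge\theta U^2$. Lemma 2.2 gives $S(A)\le\theta^{-2}$. ∎

The first constant is optimal as $a\to0$. For a source joined to one cell of size 1 by conductance $g$, we find $S=g/(a(g+a))$. Propagation succeeds exactly when $g>a^2/4$, that is, when $S>1/(4+a)$.

## 3. Propagation through a layered network

### 3.1. Model

Now let the cells form layers $0,1,2,\dots$, finite or infinite in number, with layer 0 as the source. A cell in layer $j$ has one upstream junction, of conductance $g_j$, and $k_j$ downstream neighbors:
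$$\frac{dv_j}{dt}=F(v_j)+g_j(v_{j-1}-v_j)+k_jg_{j+1}(v_{j+1}-v_j).$$
As in [18], $k_j>0$ need not be an integer. This is (2.1) on a chain, with $m_0=1$, $m_{j+1}=k_jm_j$, and conductance $m_jg_j$ between layers $j-1$ and $j$.

### 3.2. Efficiency

Let $A$ be a set, in any network, from which only finitely many junctions leave. Write $h=h_A$ and $\langle\phi,\psi\rangle=\sum_{x\notin A}m_x\phi(x)\psi(x)$. Off $A$ we have $h=G_Af$, where $f(y)=m_y^{-1}\sum_{x\in A}g_{xy}$. The kernel of $G_A$ is nonnegative and symmetric with respect to $\langle\cdot,\cdot\rangle$. So the current leaving $A$ is
$$Y=\langle f,1-h\rangle=s\langle f,G_A1\rangle=s\langle 1,h\rangle.\tag{3.1}$$

Since $A$ is at voltage 1, $Y$ is also the power that it supplies. The membranes outside $A$ dissipate $s\langle h,h\rangle$, and the gap junctions dissipate the rest. We call the membranes' share the *efficiency*:
$$\eta(A)=\frac{\langle h,h\rangle}{\langle1,h\rangle}.$$
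It is the mean of $h$ with weights $m_xh(x)$. It also equals $s\,d\log Y/ds$, the local delay of Agmon-Snir and Segev [1] in units of the membrane time constant.

**Lemma 3.1.** *For every leak $s$, $\eta(A)\le2s\,S(A)$.*

*Proof.* By symmetry of $G_A$ and (3.1),
$$\langle h,h^2\rangle=\langle f,b_A\rangle\le S(A)\,Y,\qquad \langle1-h,h^2\rangle=s\langle1,b_A\rangle\le S(A)\,Y.$$
Add these inequalities and divide by $\langle 1,h\rangle=Y/s$. ∎

### 3.3. The least efficient layer decides

Let $\eta_j=\eta(\{0,\dots,j\})$ and $\eta_*=\inf_j\eta_j$.

**Theorem 3.2.** *In every layered network, propagation is blocked if $\eta_*<\dfrac a{4(1+a)}$, and succeeds if $\eta_*>\dfrac{8a}{(1+a)^2}$. In the first case, from some layer on, the voltages never reach $a/2$.*

*Proof.* The differences $v_{j-1}-v_j$ satisfy a cooperative linear system and start nonnegative, so $u_j$ is nonincreasing in $j$. If propagation is blocked, the set $\{u\geq\theta\}$ in the proof of Theorem 2.3 is therefore $\{0,\dots,j\}$ for some $j$. Lemma 3.1 gives $\eta_j\le8a/(1+a)^2$.

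Now put $\delta=a/(4(1+a))$ and suppose that $\eta_j\le\delta$. Let $h$ be the passive profile of $\{0,\dots,j\}$. By (3.1), applied to $\{0,\dots,i-1\}$, the passive current into layer $i>j$ is
$$J_i=m_ig_i(h_{i-1}-h_i)=a\sum_{l\ge i}m_lh_l .$$
So $h$ is strictly decreasing from layer $j$ on. Its weighted mean over $l\ge i$ is thus at most $\eta_j\le\delta$. In particular $h_l\le\delta$ from some layer on, and the currents
$$I_i=2J_i-4(1+a)\sum_{l\ge i}m_lh_l^2$$
satisfy $J_i\le I_i\le2J_i$.

We build a supersolution that carries these currents. Let $\Phi$ be continuous, with slope $I_i/J_i$ on each interval $[h_i,h_{i-1}]$ and with $\Phi(\delta)=2\delta$. Put $w_i=\Phi(h_i)$ for $i\geq j$. Because the slopes lie in $[1,2]$,
$$w_j\ge1,\qquad w_i\ge0,\qquad|w_i-2\delta|\le|2h_i-2\delta|.$$
The parabola $P(v)=-av+(1+a)v^2$ has its vertex at $2\delta$ and lies above $F$ for $v\ge0$. Hence, for $i>j$,
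$$F(w_i)\le P(w_i)\le P(2h_i)=\frac{I_{i+1}-I_i}{m_i}=-(Lw)_i.$$
By comparison, $v_i(t)\le w_i$ for $i\ge j$. Once $h_i\le\delta$, we have $w_i\le2\delta<a/2$. ∎

### 3.4. Efficiency depends non-monotonically on $g$

**Corollary 3.3.** *Suppose that there are infinitely many layers, that $g_j=g$ for all $j$, and that $\sum1/m_j<\infty$. Then $\eta_*\to0$ both as $g\to0$ and as $g\to\infty$. So sufficiently weak and sufficiently strong coupling both block propagation.*

*Proof.* Let $h$ be the passive profile of layer 0. For small $g$, use $\eta_0\le h_1\le g/(g+a)$. For large $g$, let $\psi_j=\sum_{l>j}m_l^{-1}\big/\sum_{l>0}m_l^{-1}$. Then $L\psi=0$ for $j\geq1$, so $h\le\psi$. It follows that $\langle1,h\rangle\ge gm_1(1-\psi_1)/a\to\infty$. Any fixed set of initial layers therefore has vanishing weight in the mean $\eta_0$. So $\limsup_{g\to\infty}\eta_0\le\psi_n$ for every $n$, and $\psi_n\to0$. ∎

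The corollary covers exponentially growing trees, periodic or not. It also covers cones, $m_j\sim j^{d-1}$, of dimension $d>2$.

For the regular tree with $k>1$, the profile is $h_j=\alpha^j$, where $\alpha\in(0,1/k)$ solves $a\alpha=g(1-\alpha)(1-k\alpha)$. Summing geometric series,
$$\eta_*=\frac{\alpha(1-k\alpha)}{1-k\alpha^2}.$$
This has a single maximum, where $1-2k\alpha+k\alpha^2=0$. There
$$g=\frac a{k-1},\qquad \eta_*=\frac{1-\sqrt{1-1/k}}2 .$$
For large $k$ the maximum is about $1/(4k)$. For small $a$ it meets the blocking level of Theorem 3.2 at $k\approx1/a$ and $g\approx a^2$. To leading order, these are the values $k_{\rm peak}$ and $g_{\rm peak}$ that [18] obtains for a single cell.

## 4. Propagation at arbitrarily strong coupling

### 4.1. Model

In this section $X$ is infinite, each cell has at most $\Delta$ neighbors, $m_x=1$, and all junctions have conductance $g$. We write $L=g\mathcal L$. The source is a single cell, which may be anywhere.

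Let $\mathcal E(f)$ be the sum of $(f(x)-f(y))^2$ over all edges. The *effective resistance* is
$$R(x,y)=\sup\{(f(x)-f(y))^2:\mathcal E(f)\le1\}.$$
It is a metric, equal to the graph distance on trees [14]. It is at most 1 between neighbors, and at least $1/\Delta$ between distinct cells. Let $V(x,r)$ be the number of cells $y$ with $R(x,y)\le r$. The network is *doubling* if there is a constant $C$ with
$$V(x,2r)\le C\,V(x,r)\qquad\text{for all }x\text{ and all }r>0.$$

### 4.2. Active propagation persists exactly in doubling networks

The simulations in [18] separate active from semi-active propagation by releasing the source. We adapt that test to general networks.

**Definition 4.1.** Start (2.1) from the passive profile $h_{\{x\}}$, with no cell held fixed. Propagation from $x$ is *active* if the voltage of $x$ never falls below $a$, and the voltage of every cell tends to 1.

If propagation from $x$ is active, then it succeeds in the sense of Section 2. Indeed, the equilibrium $u$ is a supersolution on all of $X$ that lies above $h_{\{x\}}$.

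**Theorem 4.2.** *For a network as in Section 4.1, the following are equivalent.*

1. *The network is doubling.*
2. *There is $a_0>0$ such that propagation from every cell is active whenever $a\le a_0$ and $g\ge a$.*
3. *There are $a$ and $g_0$ such that propagation from every cell is active for all $g\ge g_0$.*

*If the network is a tree or is vertex-transitive, they are also equivalent to:*

4. *There are $a$ and $g_0$ such that propagation from every cell succeeds for all $g\ge g_0$.*

Chains, strips and stars with finitely many arms are doubling. Regular trees with $k\ge2$ are not, and neither are the lattices $\mathbb Z^d$ with $d\ge2$. Nor is a comb, which is a chain with an infinite side chain at each cell.

So at strong coupling the highest connectivity does not decide the outcome. A star with a hundred infinite arms conducts from every cell at all strong couplings, if the threshold is low enough. In a comb no cell has more than three neighbors. Yet for every threshold, there are arbitrarily large $g$ at which propagation from some cell is blocked.

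To prove the theorem, we measure efficiency at a single cell. For $\sigma>0$, which stands for leak divided by $g$, put
$$G_\sigma=(\sigma-\mathcal L)^{-1},\qquad\rho_x(\sigma)=G_\sigma(x,x),\qquad h^x=G_\sigma(\cdot,x)/\rho_x .$$
Then $h^x$ is the passive profile of $x$, and $\rho_x/g$ is its input resistance. We have
$$\frac1{\rho_x}=\sigma\sum h^x=\min\Big\{\mathcal E(f)+\sigma\sum f^2: f(x)=1\Big\},\tag{4.1}$$
and $h^x$ is the minimizer. Define
$$\eta^x(\sigma)=\frac{\sum(h^x)^2}{\sum h^x}=-\frac{d\log\rho_x}{d\log\sigma}.\tag{4.2}$$
From (4.1), $1/(\sigma+\Delta)\le\rho_x\le1/\sigma$ and $\sigma/(\sigma+\Delta)\le\eta^x\le1$. So only small $\sigma$ matter in the condition
$$\inf_{x,\sigma}\eta^x(\sigma)>0.\tag{E}$$

Lemma 4.3 below shows that statement 1 is equivalent to (E). Lemma 4.4 shows that (E) implies 2 and that 3 implies (E). Lemma 4.5 shows that 4 implies (E) for trees and vertex-transitive networks. Since 2 implies 3, and 3 implies 4, these lemmas prove the theorem.

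### 4.3. Doubling means efficiency at every scale

**Lemma 4.3.** *The network is doubling if and only if* (E) *holds.*

*Proof.* We first note three inequalities, valid for every $\sigma$:
$$h^x(y)\ge\tfrac12\ \text{ if }R(x,y)\le\rho_x/4,\qquad \rho_y\le2\rho_x+2R(x,y),\qquad R(x,y)\,h^x(y)\le\rho_y.\tag{4.3}$$
The first holds because $\mathcal E(h^x)\le1/\rho_x$. The second follows from (4.1) and $f(y)^2\le2f(x)^2+2R(x,y)\mathcal E(f)$. For the third, let $f$ minimize $\mathcal E$ subject to $f(x)=1$, $f(y)=0$. Then $0\le f\le1$ and $-\mathcal Lf=(\delta_x-\delta_y)/R(x,y)$. By the maximum principle, $f+G_\sigma(\cdot,y)/R(x,y)\ge h^x$. Now evaluate at $y$.

Assume (E), with infimum $\gamma$. By (4.2),
$$K^\gamma\rho_x(\sigma)\le\rho_x(\sigma/K)\le K\rho_x(\sigma)\qquad(K\ge1).\tag{4.4}$$
The set $B=\{h^x\ge\gamma/2\}$ has at least $\frac\gamma2\sum h^x=\gamma/(2\sigma\rho_x)$ cells. For $y\in B$, (4.3) gives $R(x,y)\le2\rho_y(\sigma)/\gamma$, and so
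$$K^\gamma\rho_y(\sigma)\le\rho_y(\sigma/K)\le2K\rho_x(\sigma)+4\rho_y(\sigma)/\gamma.$$
Choose $K^\gamma=1+4/\gamma$. Then $\rho_y\le2K\rho_x$, and $R(x,y)\le C_1\rho_x$ with $C_1=4K/\gamma$. Together with the first inequality in (4.3), this gives
$$V(x,C_1\rho_x)\ge\frac\gamma{2\sigma\rho_x},\qquad V(x,\rho_x/4)\le\frac2{\sigma\rho_x}.$$
By (4.4), $\rho_x$ takes every positive value. Given $r$, choose $\sigma,\sigma'$ with $\rho_x(\sigma)=r/C_1$ and $\rho_x(\sigma')=8r$. Then $V(x,2r)/V(x,r)\le\sigma/\sigma'\le(8C_1)^{1/\gamma}$.

Conversely, assume doubling. We use a covering argument as in [2]. For $r\ge1$, the shell $\{z:r<R(x,z)\le r+1\}$ is covered by at most $n$ balls of radius $r/16$ with centers $z_i$ in the shell, where $n$ depends only on the doubling constant. Let $f_i$ minimize $\mathcal E$ subject to $f_i(x)=1$, $f_i(z_i)=0$. Then $\mathcal E(f_i)\le1/r$, so $f_i\le1/4$ on the $i$-th ball.

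The function $\frac43(\min_if_i-\frac14)_+$ vanishes on the shell. Set it to zero beyond the shell and insert it in (4.1):
$$1/\rho_x\le2n/r+\sigma V(x,r).$$
With $r=\max(1,4n\rho_x)$, we get $V(x,r)\ge1/(2\sigma\rho_x)$. For $\sigma\le1$, the ratio $r/\rho_x$ is bounded. Doubling therefore gives a uniform $c>0$ with
$$\sum(h^x)^2\ge\tfrac14V(x,\rho_x/4)\ge\frac c{\sigma\rho_x}=c\sum h^x.\qquad∎$$

### 4.4. Efficient cells stay excited

**Lemma 4.4.** *Let $\sigma=a/g$. Suppose that $g\ge a$, that $\eta^x(\sigma)\ge\gamma$ for all $x$, and that $a\le\gamma^4/(128(\Delta+1)^2)$. Then propagation from every cell is active. Conversely, for any $a$ and $g$, if propagation from $x$ is active, then $\eta^x(\sigma)\ge a^2/3$.*

*Proof.* Let $P_t=e^{t(L-a)}$, $\theta=\gamma/(4(\Delta+1))$ and $f^x=a(h^x-\gamma/2)_+$. Since $N(v)-a=(1-v)(v^2-a(1+v))$, we have $N\ge a$ on $[\sqrt{2a},1]$. Also $\theta\gamma/2\ge\sqrt{2a}$. So
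$$\theta h^x\le v\le1\quad\text{implies}\quad N(v)\ge f^x.\tag{4.5}$$
Since $a\int_0^\infty P_t(x,y)\,dt=h^x(y)/\sum h^x$,
$$\int_0^\infty P_tf^x(x)\,dt\ge\eta^x-\gamma/2\ge\gamma/2.\tag{4.6}$$

By the spectral theorem, $e^{at}P_th^x(x)$ is nonincreasing in $t$. As $f^x\le ah^x$, it follows that $\int_t^\infty P_rf^x(x)\,dr\le P_th^x(x)$.

Start the network from $h^x$. As long as $v(x,t)\ge\theta$, comparison gives $v\ge\theta h^x$. Variation of constants and (4.5)–(4.6) then give
$$v(x,t)\ge P_th^x(x)+\int_0^tP_rf^x(x)\,dr\ge\gamma/2>\theta .$$
Hence $v(x,t)\ge\gamma/2>a$ for all $t$.

Let $u=\liminf_{t\to\infty}v$. For each $y$ there are times $t_n\to\infty$ along which $v(y,t_n)\to u(y)$ and $dv(y,t_n)/dt\to0$. So $u$ is a stationary supersolution. If $u(y)\ge\theta$, then $u\ge\theta h^y$, and (4.5)–(4.6) give $u(y)\ge\gamma/2$. Each neighbor $z$ then has $u(z)\ge gu(y)/(a+g\Delta)\ge\theta$. Thus $u\ge\gamma/2$ everywhere, and $u\equiv1$ by (2.2).

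For the converse, $N(v)\le v$ gives $v(x,1)\le3P_1h^x(x)$. With $p_t=P_t(x,x)$,
$$P_1h^x(x)=\frac{\int_1^\infty p_t\,dt}{\int_0^\infty p_t\,dt}\le\frac{\int_0^\infty tp_t\,dt}{\int_0^\infty p_t\,dt}=\frac{\eta^x}a.$$
So $v(x,1)\ge a$ requires $\eta^x\ge a^2/3$. ∎

### 4.5. An inefficient cell reveals a block

**Lemma 4.5.** *Let the network be a tree or vertex-transitive, and let $\sigma=a/(2g)$. If propagation from every cell succeeds, then $\eta^x(\sigma)\ge c(a)>0$ for all $x$.*

*Proof.* We have $F(v)\le-av/2$ on $[0,a/4]$, and $F(v)\le1-av/2$ for all $v\ge0$. Fix $x$ and write $h=h^x$. The set $Z=\{h\ge a/8\}$ has at most $64\eta^x/(a^2\sigma\rho_x)$ cells. Put
$$M=\max_{y\in Z}\rho_y/\rho_x,\qquad w=h+g^{-1}G_\sigma1_Z.$$
Then $(a/2-L)w=1_Z$ off $x$. Since $G_\sigma(\cdot,y)\le\rho_y$, we have $w-h\le128M\eta^x/a^3$. If this bound is at most $a/8$, then $w\le a/4$ off $Z$, and $w$ is a supersolution that blocks propagation from $x$. Hence $\eta^x>a^4/(1024M)$.

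In a vertex-transitive network, $M=1$. It remains to bound $M$ on a tree. Let $y\in Z$, $y\neq x$, and let $x=x_0,\dots,x_n=y$ be the path to $y$. We will use the fact that propagation from $y$ is not blocked at any cell of this path.

Fix $i<n$. Let $z=x_i$, and let $B$ be the component of $X\setminus\{z\}$ containing $y$. Let $\mathcal E_B$ be the part of $\mathcal E$ coming from edges in $B\cup\{z\}$. On this set $h^z=h/h(z)$, and summation by parts gives
$$\mathcal E_B(h^z)+\sigma\sum_B(h^z)^2=1-\frac{h(x_{i+1})}{h(x_i)}=:Y_i.$$
Let $\zeta$ minimize $\mathcal E_B(\zeta)+g^{-1}\sum_B\zeta^2$ subject to $\zeta(z)=1$, $\zeta(y)=0$. The minimum equals $1-\zeta(x_{i+1})$. Let $\chi$ fall linearly from 1 to 0 along the path from $z$ to $y$, and be constant on side branches. Testing with $\min(h^z,\chi)$ gives
$$1-\zeta(x_{i+1})\le\frac{2Y_i}a+\frac1{n-i}.$$

Define $w=1-(1-a/4)\zeta$ on $B$, and $w=ah^z/4$ elsewhere. On $B\setminus\{y\}$ we have $Lw=-(1-w)\le-F(w)$. Off $B\cup\{z\}$ we have $Lw=aw/2\le-F(w)$. At $z$, using $\mathcal Lh^z(z)=\sigma-1/\rho_z$,
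$$\frac{Lw+F(w)}g\le\frac{3Y_i}a+\frac1{n-i}-\frac a{4\rho_z}.$$
The right-hand side must be positive, since otherwise $w$ would block propagation from $y$.

By (4.3), $\rho_z\le2(\rho_x+i)$. Also $\sum_i Y_i\le8/a$, because $h$ decreases along the path and stays at least $a/8$. Summing over $0\le i\le n/2$ gives
$$\frac a8\log\Big(1+\frac n{2\rho_x}\Big)\le\frac{24}{a^2}+2.$$
So $n\le C(a)\rho_x$. Since $\rho_y\le2\rho_x+2n$, this bounds $M$. ∎

## 5. More realistic models

### 5.1. Other firing currents

Sections 2 and 3 use little about the cubic. Let $F$ be Lipschitz with $F(0)=F(1)=0$. Suppose that, for some $a,K,\kappa>0$ and $\theta\in(0,1)$,

- $F(v)\le-av+Kv^2$ on $[0,1]$;
- $F(v)\ge-av+\kappa v^2$ on $[0,\theta]$;
- $F>0$ on $[\theta,1)$.

Extend $F$ by zero beyond 1. The same proofs give block if $S<1/(4K)$, and success if $S>1/(\kappa\theta)$. In layered networks they give block if $\eta_*<a/(4K)$, and success if $\eta_*>2a/(\kappa\theta)$.

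### 5.2. Cells that recover

We return to the cubic, and let the spikes end. Consider an infinite layered tree with identical junctions and a bounded sequence $k_j\ge1$:
$$\frac{dv_j}{dt}=F(v_j)-r_j(t)v_j+g(v_{j-1}-v_j)+gk_j(v_{j+1}-v_j),\qquad v_j(0)=0\quad(j\ge1).$$
Layer $j$ *fires* at the first time $t_j$ at which $v_j=1/2$. The recovery conductances $r_j\ge0$ are continuous and uniformly bounded. They are arbitrary otherwise, except that $r_j(t)=0$ for $t\le t_j+D$. Thus $D$ plays the role of the AP duration. The source voltage is continuous, lies in $[0,1]$, and equals 1 for $t\le D$.

**Theorem 5.1.** *In this model, if $\eta_*<a/(4(1+a))$, then only finitely many layers fire. There is a duration $D_0$, depending on $a$ but not on $g$ or on the $k_j$, such that every layer fires if $\eta_*\ge8a$ and $D\ge D_0$.*

The first statement holds because the supersolution in the proof of Theorem 3.2 remains one when $r_j\ge0$. The second is proved in the appendix.

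## 6. Discussion

We showed that the passive properties of a network determine, up to a universal factor, whether firing spreads through it. In a layered network, what counts is the share of the power that reaches the membranes. There is indeed a decisive point, as [18] suggested, and it is the layer where that share is smallest. Strengthening gap junctions makes a cell feel a larger part of the network. For small thresholds this is harmless at every cell and every strength exactly when the number of cells never grows abruptly with the resistance radius.

The closest results on trees are those of [10, 11]. They assume constant or periodic branching, and there they follow parts of the pinning boundary more closely than our universal constants do. The barriers in [11] also add a second-order correction to a linear tail. For arbitrary graphs at weak coupling see [4], and for general metric graphs see [17]. With recovery, failure on trees is studied numerically and approximately in [15], and blocking conditions for heterogeneous cables are proved in [5].

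Our tools come from two other subjects. The ratio $G(h^2)/h$ is known to govern the solvability of superlinear elliptic problems [3, 8, 12], also on graphs [9]. Theorem 2.3 adapts this to a bistable current by optimizing over the fired set and including the factor $1-h$. Volume doubling in the resistance metric, and estimates of the kind in Lemma 4.3, are familiar from the theory of heat kernels [2, 14]. To our knowledge, the efficiency criterion and the connection between doubling and propagation are new.

The theory has limits. We have not optimized the constants in the conditions for success; on the binary tree, the condition in Theorem 3.2 needs $v_T$ below about $0.02$. Theorem 4.2 concerns single-cell sources, so it does not say that a large stimulus fails in a sheet of cells. Its fourth statement is proved equivalent only for trees and vertex-transitive networks. Finally, recovery in Theorem 5.1 is strictly delayed and cannot hyperpolarize a cell, so the theorem does not cover full Hodgkin–Huxley kinetics.

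## Appendix. Propagation when cells recover

We prove the second statement of Theorem 5.1. The idea is that a block of newly fired layers sustains itself until it recovers, and fires the next block before then.

Since $8a\le\eta_*<1$, we have $a<1/8$. Put $\kappa=(1+a)/2$ and $\kappa_1=1/2+a$. Choose $\epsilon\in(0,a/3)$ small and $\beta<1/2$ close to $1/2$, depending only on $a$, so that $s=a+3\epsilon$ satisfies $8a^3/s^2>2s/(\kappa\beta)$.

Let $H$ be the passive profile of layer 0 with leak $s$, and let $\tilde\eta_j$ be the efficiencies with leak $s$. Raising the leak from $a$ to $s$ lowers $\langle1,h\rangle$. By the spectral theorem, it multiplies $\langle h,h\rangle=\langle G_Af,G_Af\rangle$ by at least $(a/s)^2$. Hence
$$\tilde\eta_j>\frac{2s}{\kappa\beta}\ge4a\qquad\text{for all }j.\tag{A.1}$$

**Step 1. The profile does not fall too fast.** Let $\ell_0=\lceil\sqrt{g/2}\,\rceil$. We claim that $H_{j+\ell_0}\ge4a^2H_j$.

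Put $h=H/H_j$, and let $n$ be the least integer with $h_{j+n}\le a$. Since efficiency is a mean of the downstream profile, $H_{i+1}/H_i\ge\tilde\eta_i\ge4a$ for all $i$. So $h_{j+n}\ge4a^2$, and it suffices to show that $n\ge\ell_0$.

From $h^2\le2(h-a)_+^2+2ah$, (A.1) and (3.1),
$$\sum_{j<i<j+n}m_i(h_i-a)^2\ge aY/s\ge Y/2.$$
The $m_l$ are nondecreasing, and $gm_l(h_{l-1}-h_l)\le Y$ for $l>j$. By Cauchy–Schwarz, each term on the left is at most $n\sum_{l>i}m_l(h_{l-1}-h_l)^2\le nY/g$. Thus $n^2\ge g/2$.

**Step 2. A slower front advances at a uniform rate.** Let $\theta=1/2+\epsilon$ and $F_0(v)=-(a+2\epsilon)v+\kappa_1v^2$. Given $p\geq0$, define voltages $Q_j(t)$ as follows. Layers $j\le p$ are frozen at $\theta$. Every other layer starts at 0, follows $dQ/dt=F_0(Q)+LQ$, and is frozen when it reaches $\theta$.

By comparison, $Q$ is nondecreasing in $t$ and nonincreasing in $j$. Since $k_j\ge1$, $F_0(v)\le v$ on $[0,\theta]$, and $g(2\cosh(1/\ell_0)-2)\le3$, comparison also gives
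$$Q_j(t)\le e^{4t-(j-p)/\ell_0}.\tag{A.2}$$
In particular, only finitely many layers freeze in finite time.

For $j>p$ we always have $0\le dQ_j/dt\le F_0(Q_j)+(LQ)_j$. This remains true after freezing, because the neighbors only rise. Moreover, $F(v-\epsilon)\ge F_0(v)$ on $[\epsilon,\theta]$. Following a device of Fife and McLeod [6], we shift down and put $W=(Q-\epsilon)_+$. For $j>p$ and almost every $t$,
$$0\le dW_j/dt\le F(W_j)+(LW)_j.\tag{A.3}$$

Let $i$ be the last frozen layer at some time $t'$, and $q$ the last one at time $t'+T$. Put
$$\xi=e^{-\epsilon T},\qquad U=\xi+\int_0^T\epsilon e^{-\epsilon t}Q(t'+t)\,dt.$$
Integration by parts gives $\int_0^T\epsilon e^{-\epsilon t}Q'(t'+t)\,dt\le\epsilon U$. Beyond layer $i$ we have $dQ/dt\ge-(a+2\epsilon)Q+LQ$, frozen or not, so $(s-L)U\ge0$ there. Since $U_i\ge1/2$, it follows that $U_q\ge H_q/(2H_i)$.

Beyond layer $q$, Cauchy–Schwarz gives
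$$(s-L)U\ge a\xi+\kappa_1(U-\xi)^2.$$
Since $\kappa_1>\kappa$, we can fix $T=T(a)$ so large that the right-hand side is at least $\kappa U^2$ and $\xi<\beta$.

Suppose that $U_q\ge\beta$. By (A.2), there is a last $j\ge q$ with $U_j\ge\beta$. Replace $U$ by $\beta$ on $\{0,\dots,j\}$. Lemmas 2.2 and 3.1 then contradict (A.1). Hence $H_q<2\beta H_i$. Since $2\beta<1$, iteration and Step 1 give a time $T_1=T_1(a)$ such that the frozen region gains at least $\ell_0$ layers in every interval of length $T_1$.

**Step 3. A block of fired layers sustains itself.** Let $\ell=\ell_0\lceil4T_1+\log(1/\epsilon)\rceil$. For $p\ge\ell$, define $\phi_{p\pm i}=W_{p+i}(T_1)$ for $i\geq0$. Then $0\le\phi\le1/2$, and $\phi=1/2$ at $p$ and its neighbors. By (A.2), $\phi_{p\pm i}=0$ for $i\ge\ell$. Since $k_j\ge1$, for $1\le i<p$ we have
$$(L\phi)_{p-i}\ge g(\phi_{p+i-1}-2\phi_{p+i}+\phi_{p+i+1})\ge(L\phi)_{p+i}.$$
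With (A.3) and $F(1/2)>0$, this shows that $\phi$ is a stationary subsolution. Consequently, if layers $p-\ell,\dots,p+\ell$ are all at least $1/2$ at some time, then $v_p\ge1/2$ until one of them begins to recover.

**Step 4. Layers fire in order.** Suppose that during a time interval $v_p\ge1/2$ and $r_j=0$ for all $j>p$. Suppose also that $\min(v_j,1/2)$ is nonincreasing in $j\ge p$ at the start. We claim that it remains so.

Let
$$\mu(t)=\sup_{p\le i<l}\big(\min(v_l,1/2)-v_i\big).$$
The bound (A.2), with $p=0$, also holds for $v$. So where $\mu>0$, it is locally a maximum over finitely many pairs. For a maximizing pair, $i>p$ and $v_{i\pm1}\ge v_i$, so $dv_i/dt\ge F(v_i)$. If $v_l<1/2$, then $v_{l\pm1}\le v_l$, so $dv_l/dt\le F(v_l)$. Otherwise the right derivative of $\min(v_l,1/2)$ is at most $0<F(1/2)$. In both cases the right derivative of $\mu$ is at most $\mu\max_{[0,1]}|F'|$. By Gronwall's inequality, $\mu$ cannot become positive.

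**Step 5. Induction.** Let $T_2=3T_1\ell/\ell_0$ and $D_0=2T_2$. These depend only on $a$. Put $p_n=2n\ell$, $\tau_0=0$, and $\tau_n=t_{p_n+\ell}$ for $n\ge1$. We claim that for every $n$:

- $\tau_n$ is finite, and no layer $j\ge p_n+\ell$ fires before $\tau_n$;
- the hypotheses of Step 4 hold on $[\tau_n,\tau_n+T_2]$, with $p=p_n$.

For $n=0$ this holds by the assumption on the source. Assume it for $n$. By (A.3), with $p=p_n$, we have $v_j(\tau_n+t)\ge W_j(t)$ for $j\ge p_n$ and $0\le t\le T_2$. By Step 2, layer $p_n+3\ell=p_{n+1}+\ell$ fires, and $\tau_n\le\tau_{n+1}\le\tau_n+T_2$.

By Step 4, no later layer fires before $\tau_{n+1}$. At that time $\min(v_j,1/2)$ is nonincreasing for $j\geq p_n$, so layers $p_{n+1}-\ell,\dots,p_{n+1}+\ell$ are all at least $1/2$. No layer $j\ge p_{n+1}-\ell$ fired before $\tau_n$. None of them, therefore, begins to recover before $\tau_n+D\ge\tau_{n+1}+T_2$. Step 3 keeps layer $p_{n+1}$ at or above $1/2$ on $[\tau_{n+1},\tau_{n+1}+T_2]$. This proves the claim for $n+1$, and so every layer fires. ∎
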